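\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}\newcommand{\G}{\mathcal G}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}[1]{\lVert#1\rVert_{\mathrm{op}}}
\newcommand{\ip}[1]{\langle#1\rangle}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\dist}{dist}
\renewcommand{\Re}{\operatorname{Re}}\renewcommand{\Im}{\operatorname{Im}}

\title{The rank threshold of the low-rank approach\\for noisy PhaseCut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PhaseCut is a semidefinite program (SDP) for estimating a signal in $\C^d$ from $n$ magnitude measurements. Smoothed analysis shows that its Burer--Monteiro factorization succeeds at rank about $\sqrt n$ once a random matrix is added to the cost. We analyze the program with nothing added. For Gaussian sensing vectors, bounded measurements with a noise floor and a large oversampling ratio, we prove that the correct rank is of order $n^{3/10}d^{1/10}$. Every solution of the SDP has rank of this order. Above a constant multiple of it, all approximate second-order stationary points are approximately optimal. Below a smaller multiple, no point is optimal. There are no logarithmic losses. The key observation is that the dual certificate of a noisy instance already contains a Gaussian Wigner matrix of constant relative size.
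\end{abstract}

\section{Introduction}

Let $b\in\R^n$ be a noisy observation of the magnitudes $|Az|$, where $A\in\C^{n\times d}$ is known and $z\in\C^d$ is not. Waldspurger, d'Aspremont and Mallat~\cite{WAM} estimate the missing phases by solving
\begin{equation}\tag{PhaseCut}\label{sdp}
f^\star=\min_{X\succeq0}\ \ip{C,X}\quad\text{subject to}\quad\diag(X)=1,
\end{equation}
with $C=\diag(b)(I-AA^\dagger)\diag(b)$. For large $n$, one follows Burer and Monteiro~\cite{BM}, writes $X=YY^*$, and applies a local method to
\begin{equation}\tag{P}\label{bm}
\min_{Y\in\C^{n\times k}}\ g(Y)=\ip{CY,Y}\quad\text{subject to}\quad\diag(YY^*)=1.
\end{equation}
How large must $k$ be for this to solve the SDP?

The general answer is $k\approx\sqrt n$. At that rank an optimal factor exists~\cite{Bar,Pat}, and for almost every cost all second-order stationary points (SOSPs) are optimal~\cite{BVB}. Pumir, Jelassi and Boumal~\cite{PJB} extended this to approximate SOSPs, up to logarithmic factors in $k$, by adding a Wigner matrix to $C$. PhaseCut is their main application. However, its cost matrices have corank $d$ and so form a null set. The experiments in~\cite{PJB} use the unperturbed cost with noisy Gaussian measurements. That setting is outside their theorem, and it was not known what rank it requires.

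\subsection*{Contributions}

We determine this rank, up to constants, in the following model.

\begin{assumption}[Noisy Gaussian measurements]\label{ass}
The rows $a_i^*$ of $A$ are standard complex Gaussian vectors and $\norm z=1$. The pairs $(a_i,b_i)$ are i.i.d., and the law of $b_i$ given $a_i$ depends only on $|s_i|$, where $s_i=a_i^*z$. The variable $b_i$ takes values in a compact subset of $(0,\infty)$, is not a function of $|s_i|$, and satisfies
\begin{equation}\label{moments}
\E\big[b_i|s_i|^2\big]>\E[b_i],\qquad \E\big[b_i/|s_i|\big]>\E\big[b_i|s_i|\big].
\end{equation}
\end{assumption}

The first inequality says that the measurements correlate with the signal. The second describes a noise floor: small magnitudes are overestimated. Both hold for Gaussian noise of any positive variance, clipped to a wide enough interval (Section~\ref{sec:app}). Set
\[k_\star=n^{3/10}d^{1/10}.\]

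\begin{theorem}[Informal]
Let Assumption~\ref{ass} hold and let $n/d$ be large. With high probability, all solutions of~\eqref{sdp} have rank $\Theta(k_\star)$. If $k$ is a large multiple of $k_\star$, every approximate SOSP of~\eqref{bm} is approximately optimal. If $k$ is a small multiple of $k_\star$, every feasible point is suboptimal by $\Omega(n/k)$.
\end{theorem}

Note that $k_\star\le n^{2/5}$. The formal statement is Theorem~\ref{main}. Its proof has two parts.
\begin{enumerate}
\item Probabilistic argument (Lemmas~\ref{spread} and~\ref{spectrum}): a constant share of every near-optimal solution is spread over many directions, and the dual certificate has only $O(k_\star)$ very small eigenvalues.
\item Deterministic argument (Lemma~\ref{det}): if the $k$ smallest eigenvalues of the normalized certificate sum to at least $4$, then approximate SOSPs are approximately optimal.
\end{enumerate}

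\subsection*{Related work}

Cifuentes and Moitra~\cite{CM} removed the logarithmic factors from~\cite{PJB}. Waldspurger and Waters~\cite{WW} showed that rank $\Theta(\sqrt n)$ is necessary if one wants to cover almost all costs. For every cost, SOSPs have relative error $O(1/k)$~\cite{Mei}. For phase retrieval, McRae~\cite{McR} shows that constant rank gives statistically accurate estimates, and exact recovery without noise. Our lower bound shows that solving the SDP itself under noise takes polynomially large rank.

For a pure Wigner cost, physicists predicted that the solution has rank of order $n^{2/5}$~\cite{Has,AM}. The recent preprint~\cite{ORS} obtains the asymptotic rank in a random-matrix model of the cost, and~\cite{BN} studies solution ranks for random graphs. The balance behind our exponents is the one in~\cite{Has}. In PhaseCut, however, the cost has no additive noise matrix, and the weights $b$ are correlated with $A$. To our knowledge, neither the order of its solution rank nor its landscape threshold under noise was known.

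Several tools are borrowed. Lemma~\ref{det} develops the tangent vectors of~\cite{Mei} and the certificate-based criteria of~\cite{Ling,RW,McR2}. Conditioning on a critical point and then applying Gaussian comparison follows the strategy of~\cite{CFM}. Comparison at a fixed Gram matrix is standard in spin glass theory and is also used in~\cite{BN}. We use subordination for the deformed Gaussian ensemble~\cite{Bia}, and a leave-one-out step in the spirit of~\cite{ZB}.

\subsection*{Notation}

We write $\ip{A,B}=\Re\Tr(A^*B)$, with norm $\norm\cdot$. The operator and nuclear norms are $\op\cdot$ and $\norm\cdot_*$. Eigenvalues are $\mu_1\le\mu_2\le\cdots$. The matrix $A_I$ consists of the rows of $A$ indexed by $I$. A vector $\Delta\in\R^n$ is identified with a diagonal matrix, and $\Lambda=\diag(\lambda)$.

Throughout, $\alpha$ is fixed, $n=\lceil\alpha d\rceil$ and $d\to\infty$. The terms $o(1)$ and ``whp'' (with probability tending to one) refer to this limit. The constants $c,K>0$ and those in $\lesssim$, $\asymp$, $O(\cdot)$ depend only on the law of $(|s_i|,b_i)$, and \emph{not} on $\alpha$. A subscript, as in $K_\alpha$, allows dependence on $\alpha$. We put
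\begin{equation}\label{scales}
\beta=\sqrt{d/n},\qquad\varepsilon=(k_\star/d)^{2/3},\qquad\text{so that}\quad\beta\varepsilon=1/k_\star\quad\text{and}\quad\varepsilon\asymp_\alpha d^{-2/5}.
\end{equation}

\section{Geometric framework and optimality conditions}

A matrix $\dot Y$ is tangent to the feasible set of~\eqref{bm} at $Y$ if $\Re\diag(\dot YY^*)=0$. Let $S(Y)$ be $C$ minus the diagonal matrix with entries $\Re(CYY^*)_{ii}$. We use the definition from~\cite{PJB}.

\begin{definition}[$(\varepsilon_g,\varepsilon_H)$-SOSP]
A feasible $Y$ is an $(\varepsilon_g,\varepsilon_H)$-SOSP if $\norm{2S(Y)Y}\le\varepsilon_g$ and $\ip{\dot Y,S(Y)\dot Y}\ge-\varepsilon_H\norm{\dot Y}^2$ for all tangent $\dot Y$.
\end{definition}

PhaseCut has an equivalent form in dimension $d$. For $Z\succeq0$, define the convex function
\[L(Z)=\sum_{i=1}^n\big(r_i(Z)-b_i\big)^2,\qquad r_i(Z)=\sqrt{a_i^*Za_i}.\]
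Fix a minimizer $\hat Z$, and put $\hat r_i=r_i(\hat Z)$ and $\hat\lambda_i=1-b_i/\hat r_i$.

\begin{lemma}\label{dual}
Let $A$ have rank $d$ and nonzero rows. Then $\hat r_i>0$, $A^*\hat\Lambda A\succeq0$ and $f^\star=L(\hat Z)$. For each feasible $Y$ there is a $Z\succeq0$ of rank at most $k$ with $L(Z)\le g(Y)$. Moreover, with $D=\diag(b_i\hat r_i)$, the matrix
\[\hat S=D-\diag(b)AA^\dagger\diag(b)\]
satisfies $0\preceq\hat S\preceq D$ and $\ip{C,X}-f^\star=\ip{\hat S,X}$ for all feasible $X$. Finally, for $j\le d$,
\begin{equation}\label{ostrowski}
\mu_j(D^{-1/2}\hat SD^{-1/2})\ge\mu_j(A^*\hat\Lambda A)/\op A^2.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:det}. The landscape is governed by
\[\Theta_k=\frac1{\op A^2}\sum_{j\le\min(k,d)}\mu_j(A^*\hat\Lambda A).\]

\section{Approximate second-order points and the rank threshold}

\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold. There are $c_1,c_2,\alpha_0>0$, depending only on the law of $(|s_i|,b_i)$, such that for each $\alpha\ge\alpha_0$ the following hold whp.
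\begin{enumerate}
\item[(a)] Every solution $X$ of~\eqref{sdp} satisfies $c_1k_\star\le\rank X\le c_2k_\star$.
\item[(b)] For all $k\ge c_2k_\star$ and $\varepsilon_g,\varepsilon_H\ge0$, every $(\varepsilon_g,\varepsilon_H)$-SOSP of~\eqref{bm} satisfies
\[0\le g(Y)-f^\star\le2n\,\varepsilon_H.\]
\item[(c)] For $\log d\le k\le c_1k_\star$, every feasible $Y$ satisfies $g(Y)-f^\star\ge c_1n/k$, and every SOSP satisfies $g(Y)-f^\star\le c_2n/k$.
\end{enumerate}
\end{theorem}

Since $c_1$ and $c_2$ do not depend on $\alpha$, both exponents in $k_\star$ are determined. The theorem follows from three lemmas. The first two assume Assumption~\ref{ass} and $\alpha\ge\alpha_0$.

\begin{lemma}\label{spread}
There is $\eta_\alpha>0$ such that whp the following holds for all $\eta\in[1/k_\star,\eta_\alpha]$. If $Z\succeq0$ has rank at most $\sqrt n$ and $L(Z)\le f^\star+n\eta$, then $Z$ has a compression $Q$ to a subspace with $\Tr Q\gtrsim1$ and $\norm Q^2\lesssim\eta$.
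\end{lemma}

\begin{lemma}\label{spectrum}
There is a constant $K$ such that whp $\Theta_k\ge4$ for all $k\ge Kk_\star$.
\end{lemma}

\begin{lemma}\label{det}
In the setting of Lemma~\ref{dual}, let $k\ge2$ and let $Y$ be an $(\varepsilon_g,\varepsilon_H)$-SOSP. Then $g(Y)-f^\star\le n\varepsilon_H+2\norm b^2/k$. If $\Theta_k\ge4$, then $g(Y)-f^\star\le2n\varepsilon_H$.
\end{lemma}

Here is the reason for the exponents. The solution $\hat Z$ resembles a rank-one matrix plus a part of constant trace on the bottom eigenvectors of the certificate. Spreading that part over $k$ eigenvectors costs $n\beta(k/d)^{2/3}$, because the spectrum has a square-root edge. It also leaves fluctuations of size $k^{-1/2}$ in the fitted magnitudes, which cost $n/k$. The two costs agree at $k=k_\star$.

The difficulty is that $\hat\lambda$ depends on all of $A$. Appendix~\ref{app:ref} constructs nearly optimal multipliers $\lambda$ given which most of $A$ remains Gaussian. Because these multipliers take both signs, $A^*\Lambda A$ contains an independent Wigner matrix (Appendix~\ref{app:wig}). A comparison inequality then describes all factors on which $A^*\Lambda A$ is small (Appendix~\ref{app:low}). Appendix~\ref{app:end} completes the proofs.

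\section{Applications}\label{sec:app}

Consider additive Gaussian noise and a detector with range $[b_{\min},b_{\max}]$, where $b_{\min}>0$:
\[b_i=\min\big\{b_{\max},\max\{b_{\min},|s_i|+\xi_i\}\big\},\qquad\xi_i\sim\mathcal N(0,\sigma_\xi^2),\quad\sigma_\xi>0.\]
If $b_{\max}=\infty$, then $\E[b_i\mid s_i]=|s_i|+h(|s_i|)$, where $h(t)=\E(b_{\min}-t-\xi_i)_+$ is positive and decreasing and $t+h(t)$ is strictly increasing. The two differences in~\eqref{moments} equal
\[\operatorname{Cov}\big(|s_i|+h(|s_i|),|s_i|^2\big)\qquad\text{and}\qquad-\operatorname{Cov}\big(h(|s_i|)/|s_i|,|s_i|^2\big),\]
so both are positive. By monotone convergence they remain positive for large finite $b_{\max}$. Thus Theorem~\ref{main} applies at every noise level, with $\alpha_0$ depending on that level.

Compared with~\cite{PJB}, the rank falls from $\tilde O(\sqrt n)$ to $O(k_\star)$, the cost is not modified, and the gap bound has no term in $\varepsilon_g$. Riemannian trust regions~\cite{BAC} therefore solve~\eqref{sdp} to any accuracy with factors of $O(n^{13/10}d^{1/10})$ entries. Part~(c) shows that the $1/k$ rate of~\cite{Mei} is attained on these instances up to the threshold.

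\section{Conclusion}

For noisy PhaseCut, the rank of the solution and the rank at which the factorized problem becomes benign are both of order $n^{3/10}d^{1/10}$. The randomness of the data does the work of the artificial perturbation in smoothed analysis. Our proof needs bounded measurements, a fixed noise law and a large ratio $n/d$. It does not cover the exact parameters of the experiment in~\cite{PJB}, where $n=10d$ and the relative noise vanishes with $d$. That regime and the leading constant remain open.

\appendix

\section{Proofs of Lemmas~\ref{dual} and~\ref{det}}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{dual}]
If some $\hat r_i$ vanished, $t\mapsto L(\hat Z+tI)$ would have derivative $-\infty$ at $0$. So $L$ is differentiable at $\hat Z=\hat V\hat V^*$, and optimality gives $A^*\hat\Lambda A\succeq0$ and $A^*\hat\Lambda A\hat V=0$. In particular $\sum\hat r_i^2=\sum b_i\hat r_i$, whence $L(\hat Z)=\norm b^2-\Tr D$.

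Let $O=A(A^*A)^{-1/2}$ and $H=(I-\hat\Lambda)^{1/2}O$. Then $D^{-1/2}\hat SD^{-1/2}=I-HH^*$. Its $d$ smallest eigenvalues are those of $I-H^*H=O^*\hat\Lambda O\succeq0$. This gives $0\preceq\hat S\preceq D$ and~\eqref{ostrowski}.

The matrix $\hat Y=\diag(\hat r)^{-1}A\hat V$ has unit rows, and $\hat S\hat Y=\diag(b)AA^\dagger\hat\Lambda A\hat V=0$. For feasible $X$ we have $\ip{C,X}=\ip{\hat S,X}+\norm b^2-\Tr D$. Hence $\hat Y\hat Y^*$ is optimal and $f^\star=L(\hat Z)$. Finally, $V=A^\dagger\diag(b)Y$ satisfies $g(Y)=\norm{\diag(b)Y-AV}^2\ge L(VV^*)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{det}]
Let $t=\mu_1(Y^*DY)$. After a unitary change of columns, the first column of $Y$ attains this value. Write the rows of $Y$ as $(v_i,c_io_i)$, with $v_i\in\C$, $c_i=\sqrt{1-|v_i|^2}$ and $o_i$ a unit row vector. Then $t=\sum D_{ii}|v_i|^2$.

Let $H$ have the unit rows $(c_i,-\bar v_io_i)$. For each column $u$ of $\hat Y$, the matrix $\dot Y_u=\diag(u)H$ is tangent at $Y$, and $X'=\sum_u\dot Y_u\dot Y_u^*$ has unit diagonal. The second-order condition gives
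\[-n\varepsilon_H\le\ip{S(Y),X'}=\ip{C,X'}-g(Y)=f^\star+\ip{\hat S,X'}-g(Y).\]
Since $\hat Su=0$, we may subtract $(1,0,\dots,0)$ from each row of $H$ without changing $\ip{\hat S,X'}$. Using $\hat S\preceq D$, we get $\ip{\hat S,X'}\le\sum2D_{ii}(1-c_i)\le2t$. Thus
\[g(Y)-f^\star\le n\varepsilon_H+2t.\]
The first claim follows from $kt\le\Tr D\le\norm b^2$. For the second, $Y^*DY\succeq tI$ and~\eqref{ostrowski} give $g(Y)-f^\star=\ip{Y,\hat SY}\ge t\Theta_k\ge4t$.
\end{proof}

\section{Estimates for Gaussian matrices}

From now on $z=e_1$, without loss of generality, and $\alpha_0$ is increased finitely many times. Whp the singular values of $A$ lie in $[\sqrt n/2,2\sqrt n]$, $\max_i\norm{a_i}^2\le2d$, and $\sum_{i\ne j}|a_i^*a_j|^4\le d^4\log d$. We use these facts without further mention.

\begin{lemma}\label{gauss}
\begin{enumerate}
\item[(a)] For $d'\ge d$, with probability at least $1-e^{-d'}$, for all $I$ and $\Delta\in\R^n$,
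\[\op{A_I}^2\lesssim d'+|I|\log(en/|I|),\qquad\op{A^*\Delta A}\lesssim\sqrt n\norm\Delta+d'\norm\Delta_\infty.\]
\item[(b)] Whp, for all Hermitian $Z$ and $\norm\Delta_\infty\le1$,
\[\Big|\sum_i\Delta_i(a_i^*Za_i-\Tr Z)\Big|\lesssim(\sqrt d\norm\Delta+d)\norm Z_*+K_\alpha n\norm Z.\]
\item[(c)] Whp, $\sum_i|a_i^*Za_i-t|\gtrsim n(\norm Z+|t|)$ for all $t\in\R$ and all Hermitian $Z$ of rank at most $4$.
\item[(d)] For each deterministic Hermitian $H$ with $\op H\lesssim1$, whp (uniformly in $H$),
\[\op{A^*HA-(\Tr H)I}\le\sqrt{nd}\,\big(2\norm H/\sqrt n+O(\beta)\big).\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound is the Gaussian tail bound for $\op{A_I}$ with a union bound over $I$. For the second, use $\op{A^*\Delta A}\le\int_0^{\norm\Delta_\infty}\op{A_{\{|\Delta_i|>t\}}}^2\,dt$ and $\ell\log(en/\ell)\le\sum_{j\le\ell}\log(en/j)$. Conclude by Cauchy--Schwarz, since $\sum_{j\le n}\log^2(en/j)\lesssim n$.

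(b) For fixed $\Delta$, Bernstein's inequality and a net give $\E\op{A^*\Delta A-(\Tr\Delta)I}\lesssim\sqrt d\norm\Delta+d$. The supremum of the left side over $\norm Z_*\le1$, $\norm Z\le t$ is $O(t\sqrt n)$-Lipschitz in $A$ on $\{\op A\le2\sqrt n\}$. On that set it exceeds its median by $K_\alpha nt$ with probability at most $e^{-cK_\alpha^2n}$. Take a union bound over dyadic $t\in[d^{-1/2},1]$ and over $\Delta$ in a grid of mesh $\beta^2$. Rounding $\Delta$ costs $O(d\norm Z_*)$.

(c) Each summand has mean $\gtrsim\norm Z+|\Tr Z-t|\gtrsim\norm Z+|t|$, by equivalence of moments of Gaussian quadratics. The sum is $O(n)$-Lipschitz in $(Z,t)$ on this set. Apply Bernstein's inequality on a net of size $e^{O(d)}$.

(d) We may take $H$ diagonal with sorted entries. Split the rows into consecutive blocks $A_l$ of size $d$, discard the incomplete block, and replace the weights in block $l$ by one of them, $h_l$. The oscillations of the blocks sum to $O(1)$, so the centered matrix changes by $O(d)$. It becomes $d\sum_lh_lX_l$, with $X_l=A_l^*A_l/d-I$.

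By~\cite{HT}, the norm of any polynomial in independent GUE matrices, hence in square Gaussian matrices, converges to the norm of its free limit. The limits $x_l$ of the $X_l$ are free and centered, with variance $1$ and norm $3$. Voiculescu's inequality (see~\cite{Jun}) bounds the norm of a sum of free centered self-adjoint variables by twice its standard deviation plus the largest norm of a summand. So $\norm{\sum h_lx_l}\le2(\sum h_l^2)^{1/2}+O(1)$, and $\sum h_l^2=\norm H^2/d+O(1)$. The number of blocks is fixed, so compactness gives uniformity in the $h_l$.
\end{proof}

\section{A reference certificate}\label{app:ref}

For $\theta=(x,q,m)$, with $x=(x_1,x')\in\R\times\C^{d-1}$ and $q,m\asymp1$, define $\lambda_i,\rho_i,p_i$ by
\begin{equation}\label{lam}
\lambda_i=1-b_i/\rho_i,\qquad\rho_i^2=|a_i^*x|^2+qp_i,\qquad p_i=(1+\beta m\lambda_i)^{-2}.
\end{equation}
For small $\beta$ this is a contraction equation for $\lambda_i\in[-K,1]$. Both $\lambda_i$ and $(a_i^*x)\lambda_i$ have bounded first and second derivatives in $(a_i^*x,q,\beta m)$. Put
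\[T=\frac{A^*\Lambda A}{\sqrt{nd}},\quad v=\Lambda Ax,\quad\varsigma^2=\frac{\norm\lambda^2}n,\quad\Psi(\mu)=-\frac1\mu+\frac1{\sqrt{nd}}\sum_i\frac{\lambda_i}{1+\beta\lambda_i\mu}.\]
Write $A=[s\ A']$. In coordinates where $x'$ is a positive multiple of $e_2$, write $A'=[y\ A'']$.

\begin{lemma}\label{ref}
Let $\tau>0$ be small and let $\alpha$ be large in terms of $\tau$. There is a random $\theta$ such that whp:
\begin{enumerate}
\item[(i)] $x_1,\norm x,q,m,\varsigma\asymp1$, and each of the sets $\{\lambda_i\ge c\}$ and $\{\lambda_i\le-c\}$ has at least $cn$ elements;
\item[(ii)] $\norm{Tx}+|\Psi(m)|+|\Psi'(m)|\le n^{-5}$ and $\norm v^2\gtrsim n$;
\item[(iii)] $y^*\Lambda y/\sqrt{nd}=2\varsigma+O(\tau)$ and $\norm{\Lambda y}^2/n=\varsigma^2+O(\tau)$;
\item[(iv)] given $\F=\sigma(\theta,s,y,b,v^*A'')$, the law of $P_v^\perp A''$ has a density bounded in $L^2$ with respect to the law of $P_v^\perp G$. Here $G$ is a standard complex Gaussian matrix and $P_v^\perp$ projects onto $v^\perp$.
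\end{enumerate}
The constants do not depend on $\tau$.
\end{lemma}

We take $\sqrt\beta\le\tau$. Expanding (ii) in $\beta$ gives, for complex $|\mu|\lesssim1$,
\begin{equation}\label{expand}
m=\frac1\varsigma+O(\beta),\qquad\frac{\Tr\Lambda}{\sqrt{nd}}=2\varsigma+O(\beta),\qquad\Psi(\mu)=-\frac{(1-\varsigma\mu)^2}\mu+O(\beta).
\end{equation}

\begin{proof}
\emph{Step 1: the population problem.} The function $\E(\sqrt{\kappa|s_i|^2+q}-b_i)^2$ is convex and coercive on $\kappa,q\ge0$. At its minimum on $\{q=0\}$, its $q$-derivative is $1-\E[b_i/|s_i|]/\E[b_i|s_i|]<0$. At its minimum on $\{\kappa=0\}$, its $\kappa$-derivative is $1-\E[b_i|s_i|^2]/\E b_i<0$. So it has a minimizer with $\kappa_0,q_0>0$. There, $\lambda_i^\circ=1-b_i/\sqrt{\kappa_0|s_i|^2+q_0}$ satisfies
\[\E\lambda_i^\circ=\E[|s_i|^2\lambda_i^\circ]=0,\qquad\varsigma_0^2:=\E(\lambda_i^\circ)^2>0.\]
Let $\theta_0=(\sqrt{\kappa_0}e_1,q_0,1/\varsigma_0)$, and let $\mathcal B$ be the ball of small radius $r_0$ around it. Define
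\[F(\theta)=\Big(\frac{A^*v}n,\ \beta\Psi(m),\ -\Psi'(m)\Big),\]
keeping only the real part of the first coordinate of $A^*v$. Since $x^*A^*v$ is real, the omitted part is $O(\norm F)$. The last two components of $F$ equal
\[\frac1n\sum_i\frac{\lambda_i}{1+\beta m\lambda_i}-\frac\beta m,\qquad\frac1n\sum_ip_i\lambda_i^2-\frac1{m^2}.\]

Let $J_0$ be the expected Jacobian at $\theta_0$, with $\beta=0$ in these expressions. For $\beta=0$, the first two components of $\E F$ do not involve $m$. Up to a factor $2$ in $x$, they form the gradient of $\E\,\ell_i(|a_i^*x|^2+q)$, where $\ell_i(t)=(\sqrt t-b_i)^2$. Since $\E[\lambda_i^\circ a_ia_i^*]=0$, the Hessian of this function in the direction $(\dot x,\dot q)$ is
\[\E\big[\ell_i''\cdot(2\sqrt{\kappa_0}|s_i|^2\dot x_1+\dot q)^2\big]+2\kappa_0\E[\ell_i''|s_i|^2]\,\norm{\dot x'}^2,\]
which is positive definite. The $m$-derivative of the last component is $2/m^3$. Thus $J_0$ and $J_0^{-1}$ are bounded. Also, $J_0$ acts on $x'$ as a positive scalar and does not mix $x'$ with the other variables.

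\emph{Step 2: existence.} Call $(A,b)$ \emph{good} if $\op A\le3\sqrt n$, $\norm{F(\theta_0)}\le\tau r_0$, and on all of $\mathcal B$ we have $\op{\mathrm DF-J_0}\le\tau$ and $\norm v^2\ge cn$. Choose $r_0$ and then $\tau'$ small in terms of $\tau$. We claim that, with probability $1-e^{-c(\tau)n}$,
\begin{equation}\label{robust}
(\bar A,b)\text{ is good for every $\bar A$ with }\op{\bar A-A}\le\tau'\sqrt n.
\end{equation}
Indeed, $\mathrm DF$ is an average of bilinear forms in the variables $(a_i^*\dot x,\dot q,\dot m)$, with bounded Lipschitz coefficients. Its mean is $J_0+O(r_0+\beta)$. Bernstein's inequality controls it on a $\tau'$-net of $\mathcal B$ and a net of directions, of total size $e^{K(\tau)d}$. Moving $\theta$ by $\tau'$ and $A$ by $\tau'\sqrt n$ changes the vector of coefficients by $O(\tau'\sqrt n)$ in $\ell_2$ and by $O(1)$ in $\ell_\infty$. By Lemma~\ref{gauss}(a) with $d'=\tau'n$, this changes $\mathrm DF$ by $O(\tau')$. The conditions on $F$ and $v$ follow from concentration at $\theta_0$ and Lipschitz continuity.

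For good data, $F$ is injective on $\mathcal B$ and its image contains a ball of radius $cr_0$ around $0$. Let $\nu\sim\mathcal N(0,n^{-20}I)$ be independent of the data, with density $\phi$, and set $\theta=F^{-1}(\nu)$. This gives (ii).

Let $\Lambda_0=\Lambda(\theta_0)$ and $f_0=\Lambda_0s$; both are independent of $A'$. The $x'$-component of $F(\theta_0)$ is $\sqrt{\kappa_0}A'^*f_0/n$, whose norm is $\asymp\beta$ whp. The other components are $O(\beta)$. Hence
\begin{equation}\label{close}
\norm{\theta-\theta_0}\lesssim\beta,\qquad\norm{\lambda-\lambda^\circ}\lesssim\sqrt d,\qquad\frac{x'}{\norm{x'}}=u_0+O(\tau),\quad u_0=-\frac{A'^*f_0}{\norm{A'^*f_0}}.
\end{equation}
This proves (i).

\emph{Step 3: the column $y$.} Since $u_0$ depends on $A'$ only through $f_0^*A'$, we can write $A'u_0=\xi+w$. Here $\xi$ is standard Gaussian and independent of $(s,b)$, and $w$ is parallel to $f_0$ with $\norm w\lesssim\sqrt d$ whp. So $\norm{y-\xi}\lesssim\tau\sqrt n$. By H\"older's inequality, $\norm{(\Lambda-\Lambda_0)\xi}\lesssim\sqrt{\beta n}$. The second part of (iii) now follows from the law of large numbers.

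By~\eqref{expand}, the first part amounts to $\sum\lambda_i(|y_i|^2-1)=O(\tau\sqrt{nd})$. We make three substitutions, each with an error of that order.
\begin{itemize}
\item Replace $y$ by $A'u_0$. This uses~\eqref{close} and $\op{A'^*\Lambda A'-(\Tr\Lambda)I}\lesssim\sqrt{nd}$, which follows from Lemma~\ref{gauss}(d) for $\Lambda_0$ and (a) for $\Lambda-\Lambda_0$.
\item Replace $\lambda$ by $\lambda'$, defined by~\eqref{lam} with $x_1s_i+\norm{x'}\xi_i$ in place of $a_i^*x$. We have $\norm{\lambda-\lambda'}\lesssim\tau\sqrt d$, so Lemma~\ref{gauss}(a) applies.
\item Replace $A'u_0$ by $\xi$. The error is $2\ip{\Lambda'\xi,w}+O(d)=O(d)$, since $\norm{(\Lambda'-\Lambda_0)\xi}\lesssim\sqrt d$ and $f_0^*\Lambda_0\xi/\norm{f_0}$ has bounded variance.
\end{itemize}
Now expand $\lambda_i'$ around $\theta_0$ in the four scalars $(x_1,\norm{x'},q,m)$. Given $(s,b)$, the coefficients of order zero and one are constant or linear in $\xi_i$, hence uncorrelated with $|\xi_i|^2-1$. They contribute $o(n)$ to $\sum\lambda'_i(|\xi_i|^2-1)$. The remainder contributes $O(\beta^2n)=O(d)$.

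\emph{Step 4: the conditional law.} By change of variables, the joint law of $\theta$ and good data is
\[1_{\mathrm{good}}\;\phi(F(\theta))\,|\det\mathrm DF(\theta)|\;d\theta\;\mathbb P(dA,db).\]
For fixed $\theta$, the value $F(\theta)$ is $\F$-measurable, and under $\mathbb P$ the matrix $P_v^\perp A''$ is Gaussian given $\F$. So the density in (iv) is proportional to $1_{\mathrm{good}}|\det\mathrm DF|$.

Given $\F$, the coefficients in $\mathrm DF$ are fixed. On the good set, $\mathrm DF$ is therefore $O(n^{-1/2})$-Lipschitz in $A''$ for the Frobenius norms, and $\log|\det\mathrm DF|$ is $O(1)$-Lipschitz. Extend it to a Lipschitz function on the whole space. Gaussian concentration gives the $L^2$ bound whenever $\mathbb P(\mathrm{good}\mid\F)\ge1/2$.

It remains to discard the other values of $\F$. On the good set $|\det\mathrm DF|\le K^d$, so these values have probability at most
\begin{equation}\label{atyp}
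o(1)+2K^d\int_{\mathcal B}\E\big[\phi(F);\ \text{not good},\ \norm v^2\ge cn,\ \norm F\le n^{-8}\big]\,d\theta.
\end{equation}
On the event in~\eqref{atyp}, some matrix within distance $1$ of $[s\ y\ P_v^\perp A'']$ is not good. This last event does not involve $v^*A''$. By~\eqref{robust} and the Gaussian tail of $\norm{v^*A''}/\norm v$, it has probability at most $e^{-c(\tau)n}$. Integrating $\phi(F)$ over $v^*A''$ gives at most $n^{50}(n^2/\norm v^2)^{d-2}$, where $n^{50}$ accounts for the five other real coordinates of $F$. Since $\operatorname{vol}\mathcal B\le(K/d)^d$, the second term of~\eqref{atyp} is at most $n^{50}(K\alpha)^de^{-c(\tau)\alpha d}$. This tends to zero for large $\alpha$.
\end{proof}

By (iv) and Cauchy--Schwarz, an event has probability $o(1)$ if it does so, uniformly in $\F$ satisfying (i)--(iii), in the model $P_v^\perp A''=P_v^\perp G$. We work in that model in Appendices~\ref{app:wig} and~\ref{app:low}. There $A''-G$ has rank one and is a function of $\F$ and $v^*G$. Its norm is $O(\sqrt d)$ with probability $1-e^{-cd}$. We may also restrict to the event that $A$ satisfies Lemma~\ref{gauss}(a)--(c), which holds whp under the original law.

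\section{The hidden Wigner matrix}\label{app:wig}

Let $\Pi$ select the last $d-2$ coordinates. Put $M=\Pi T\Pi^*$, $h=\Pi Te_2$ and $\gamma=T_{22}$. A GUE matrix $W$ of size $d-2$ is normalized by $\operatorname{Var}\ip{W,H}=\norm H^2/d$ for Hermitian $H$.

\begin{lemma}\label{wigner}
There are a $\sigma$-field $\G\supset\F$, a GUE matrix $W$ independent of $\G$, a number $\sigma\asymp1$ and $\G$-measurable matrices $S,N,\tilde A$ such that $h$ is $\G$-measurable and, outside an event of probability $e^{-cd}$,
\[M=S+\sigma W,\qquad A=\tilde A+N\Pi T,\qquad\op N\lesssim\sqrt d.\]
Whp, $\op T+\op S\lesssim1$ and $S-\omega_\star I\succeq cI$, where $\omega_\star=\sigma^2m$.
\end{lemma}

\begin{proof}
Form $cn$ disjoint pairs $(i,j)$ with $\lambda_i\ge c$ and $\lambda_j\le-c$. On the span of the vectors $\sqrt{|\lambda_j|}e_i+\sqrt{\lambda_i}e_j$ we have $u^*\Lambda u=0$ and $\norm{\Lambda u}\ge c\norm u$. Let $\Xi$ be an isometry onto the part of this span orthogonal to $v,\Lambda v,\Lambda s,\Lambda y$. Then $\Xi^*\Lambda\Xi=0$ and $t:=\norm{\Lambda\Xi}^2\asymp n$.

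Split $G=G_1+\Xi G_2$ with $G_2=\Xi^*G$, and let $B=\Xi^*\Lambda G_1=\Xi^*\Lambda G$. Then
\[G^*\Lambda G=G_1^*\Lambda G_1+B^*G_2+G_2^*B,\]
which is linear in $G_2$. With probability $1-e^{-cd}$ we have $\op{B^*B-tI}\le K\beta t$. On that event, set
\[\sigma^2=2(1-K\beta)t/n,\qquad N=\tfrac12\sqrt{nd}\;\Xi B(B^*B)^{-1}.\]
As a real Gaussian vector, $G_2$ has covariance $\frac12I$ and is independent of $G_1$. Given $G_1$, the covariance of $\sigma\Xi^*NW$ is at most $\sigma^2\op N^2/d\le\frac12$. We may therefore realize $G_2=G_3+\sigma\Xi^*NW$, with $G_3$ centered Gaussian given $G_1$, and $W$ independent of $\G=\sigma(\F,G_1,G_3)$.

The contribution of $W$ to $G^*\Lambda G$ is exactly $\sqrt{nd}\,\sigma W$. By the choice of $\Xi$, the products of $G$ with $v^*$, $v^*\Lambda$, $s^*\Lambda$ and $y^*\Lambda$ are $\G$-measurable. Hence so are $S=M-\sigma W$, the first two columns of $T$, and $A''-\sigma NW$. It follows that $\tilde A=A-N\Pi T$ is $\G$-measurable.

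Next we locate the spectrum of $S$. Given $G_1$,
\[\operatorname{Var}\ip{B^*G_3+G_3^*B,H}=2\norm{BH}^2-n\sigma^2\norm H^2\lesssim\beta n\norm H^2.\]
By a net argument, $\op{B^*G_3+G_3^*B}\lesssim\sqrt{\beta nd}$ whp. Replacing $A''$ by $G$ changes $M$ by $O(\beta)$. Hence, in operator norm,
\begin{equation}\label{Sapprox}
S=\frac{G^*\Lambda_1G}{\sqrt{nd}}+O(\sqrt\beta),\qquad\Lambda_1=(I-\Xi\Xi^*)\Lambda(I-\Xi\Xi^*).
\end{equation}
Here $\Tr\Lambda_1=\Tr\Lambda$ and $\norm{\Lambda_1}^2=n\varsigma^2-2t$. Lemma~\ref{gauss}(d) and~\eqref{expand} give $\op S\lesssim1$ and
\[\mu_1(S)-\omega_\star+O(\sqrt\beta)\ge2\varsigma-2\sqrt{\varsigma^2-\sigma^2}-\frac{\sigma^2}\varsigma=\frac{(\varsigma-\sqrt{\varsigma^2-\sigma^2})^2}\varsigma\gtrsim1.\]
Finally, $\gamma$, $h$ and $M$ are bounded and $\norm{Tx}\le n^{-5}$, so $T$ is bounded.
\end{proof}

Write $R(\omega)=(S-\omega I)^{-1}$, $R=R(\omega_\star)$, and $\tilde p_i=\sigma^2\norm{R\Pi\tilde a_i}^2/d$, where the $\tilde a_i^*$ are the rows of $\tilde A$. Since $\op{\tilde A-A}\lesssim\sqrt d$, we have $\tilde p_i\lesssim1$.

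\begin{lemma}\label{edge}
For a small enough constant $\tau$, whp:
\begin{enumerate}
\item[(a)] $|\Tr R/d-m|$, $|\sigma^2\Tr R^2/d-1|$ and $\norm{\tilde p-p}/\sqrt n$ are at most $d^{-0.45}$;
\item[(b)] $S-hh^*/\gamma-\omega_\star I\succeq cI$;
\item[(c)] $\Im\Tr(M-\mathrm i\eta I)^{-1}\asymp d\sqrt\eta$ for $d^{-0.42}\le\eta\le\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we compute the resolvent in two ways away from the real axis, and then continue analytically to $\omega_\star$. Let $\zeta=\mathrm i\eta$ and $H=(M-\zeta I)^{-1}$. Write $\E_W$ for expectation given $\G$, and put
\[\bar m=\E_W\Tr H/d,\quad\omega_\eta=\zeta+\sigma^2\bar m,\quad m_S(\omega)=\Tr R(\omega)/d,\quad\zeta(\omega)=\omega-\sigma^2m_S(\omega).\]

\emph{First computation.} Gaussian integration by parts and the Poincar\'e inequality give, for any $\G$-measurable $B$,
\begin{equation}\label{ibp}
\E_WH=R(\omega_\eta)\Big(I+\sigma^2\E_W\big[(\Tr H/d-\bar m)H\big]\Big),\qquad\operatorname{Var}_W\frac{\Tr(BH)}d\lesssim\frac{\op B^2\Im\bar m}{d^2\eta^3}.
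\end{equation}
For $\eta\in[\beta,1]$, it follows that $\E_WH=R(\omega_\eta)+O_\alpha(1/d)$ in operator norm. Taking the imaginary part of the trace gives $(\eta+\sigma^2\Im\bar m)\norm{R(\omega_\eta)}^2/d=\Im\bar m+o(1)$. Hence $\norm{R(\omega_\eta)}^2/d\le\sigma^{-2}$ and $|\bar m|\lesssim1$.

\emph{Second computation.} Still for $\eta\in[\beta,1]$, replace $A''$ by $G$. This changes $H$ and $A''HA''^*/d$ by matrices of bounded rank and norm $O_\alpha(1)$. By the Sherman--Morrison formula, the $i$th diagonal entry of the second matrix becomes $t_i/(1+\beta\lambda_it_i)$. Here $t_i$ is $1/d$ times the quadratic form of row $i$ in the resolvent without row $i$. By the Hanson--Wright inequality and concentration in $W$, $|t_i-\bar m|\le d^{-0.495}$ for all $i$, outside an event of superpolynomially small probability. Use $\Tr(MH)=d-2+\zeta\Tr H$, take $\E_W$, and use a net in $\eta$. Whp, uniformly in $\eta\in[\beta,1]$,
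\begin{equation}\label{global}
|\bar m(\Psi(\bar m)-\zeta)|\le d^{-0.49},\qquad\frac1{\sqrt n}\Big\lVert\E_W\diag\frac{A''HA''^*}d-\Big(\frac{\bar m}{1+\beta\lambda_i\bar m}\Big)_i\Big\rVert\le d^{-0.49}.
\end{equation}

\emph{Continuation.} Let $A_0=\tilde A\Pi^*$, so that $A''=A_0+NM$. Then
\[A''HA''^*=(A_0+\zeta N)H(A_0^*+\zeta N^*)+NA_0^*+A_0N^*+N(M+\zeta I)N^*.\]
Let $\mathcal K(\omega)$ be $1/d$ times the diagonal of the right side, with $(H,M,\zeta)$ replaced by $(R(\omega),S,\zeta(\omega))$. On a disc $\mathbb D$ of small constant radius around $\omega_\star$ we have $\op{R(\omega)}\lesssim1$ and $\Re m_S\gtrsim1$. So the functions
\[u_1=\Psi(m_S(\omega))-\zeta(\omega),\qquad u_2=\frac1{\sqrt n}\Big(\mathcal K_i(\omega)-\frac{m_S(\omega)}{1+\beta\lambda_im_S(\omega)}\Big)_i\]
are analytic on $\mathbb D$ and bounded by $K_\alpha$. By~\eqref{global}, they are $O(d^{-0.49})$ on the part of the curve $\{\omega_\eta:\beta\le\eta\le1\}$ inside $\mathbb D$.

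This curve leaves $\mathbb D$, because $\Im\omega_1\ge1$. At $\eta=\beta$, \eqref{expand} and~\eqref{global} give $\bar m=m+O(\sqrt\beta)$, so $|\omega_\beta-\omega_\star|\lesssim\sqrt\beta$. Beurling's estimate~\cite{GM} says that, in a disc slit by a curve reaching its boundary, the circle has harmonic measure $O(\sqrt\delta)$ from points near the center at relative distance $\delta$ from the curve. For $|\omega-\omega_\star|\le K\sqrt\beta$ this measure is $O(\beta^{1/4})\le0.05$. The functions $\log\norm{u_j}$ are subharmonic, so $\norm{u_j}\lesssim_\alpha d^{-0.46}$ there. By Cauchy's estimate, the derivatives obey the same bound on half that radius.

On the real diameter $m_S'\asymp1$, and $m_S(\omega_\star)=m+O(\sqrt\beta)$. So $m_S(\omega_c)=m$ for a real $\omega_c=\omega_\star+O(\sqrt\beta)$. By Lemma~\ref{ref}(ii), up to $O(n^{-5})$,
\[u_1(\omega_c)=\omega_\star-\omega_c,\qquad u_1'(\omega_c)=\sigma^2m_S'(\omega_c)-1.\]
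This proves the first two bounds in (a), and shows that $\zeta(\omega_\star)$ and $\zeta'(\omega_\star)$ are $O_\alpha(d^{-0.46})$. Consequently $\sigma^2u_2'(\omega_\star)=(\tilde p-p)/\sqrt n+O_\alpha(d^{-0.46})$, which proves the third.

(b) We have $h=G^*f/\sqrt{nd}+o(1)$ with $f=P_v^\perp\Lambda y$. Replacing $G$ by $P_f^\perp G$ in~\eqref{Sapprox} costs $O(\beta)$ and makes that matrix independent of $G^*f$. Thus
\[h^*Rh\le\frac{\norm f^2}n\cdot\frac{\Tr R}d+O(\sqrt\beta)\le\varsigma+O(\tau).\]
Since $\gamma=2\varsigma+O(\tau)$, we get $R^{-1}-hh^*/\gamma\succeq R^{-1}/3$.

(c) Let $\eta$ decrease from $\beta$ to $d^{-0.42}$. While $\omega_\eta\in\mathbb D$, \eqref{ibp} gives $|\bar m-m_S(\omega_\eta)|\lesssim d^{-2}\eta^{-3}=o(\eta)$. Expanding $\zeta(\omega)$ at $\omega_\star$ yields
\[\mathrm i\eta=-\frac{\sigma^2\Tr R^3}d(\omega_\eta-\omega_\star)^2+O(|\omega_\eta-\omega_\star|^3)+o(\eta).\]
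By continuity, $|\omega_\eta-\omega_\star|\lesssim\sqrt\eta$ throughout. The same equation then gives $\Im\omega_\eta\asymp\sqrt\eta$, so $\Im\bar m\asymp\sqrt\eta$. Chebyshev's inequality and~\eqref{ibp} prove (c) at all dyadic $\eta$ simultaneously, which suffices.
\end{proof}

\section{Low-energy factors}\label{app:low}

Define the energy $\mathcal E(V)=\ip{V,TV}$. A matrix $U$ with $d-2$ rows is identified with $\Pi^*U$. For $Q\succeq0$ of size at most $\sqrt n$ and trace $O(1)$, let
\[U_Q=\sigma R\,\Gamma Q^{1/2}/\sqrt d,\]
where $\Gamma$ is a new standard complex Gaussian matrix. The row $\tilde a_i^*U_Q$ is Gaussian with covariance $\tilde p_iQ$. Call a $\G$-measurable function $\varphi$ on $\{U:U^*U=Q\}$ \emph{admissible} if, with probability at least $1/2$ over $\Gamma$, we have $\varphi(U)\le\norm{U-U_Q}^2$ for all such $U$.

\begin{lemma}\label{compare}
Let $\mathcal Q$ be a finite set of such matrices, each with an admissible function $\varphi_Q$. Whp, for all $V$ with $\norm V\lesssim1$ such that $U=\Pi V$ has $U^*U=Q\in\mathcal Q$,
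\[\mathcal E(V)\ge c\,\varphi_Q(U)-Kd^{-0.45}-K\norm Q\sqrt{\log(d|\mathcal Q|)/d}.\]
Moreover, whp $T\succeq-o(\varepsilon)I$.
\end{lemma}

\begin{proof}
Subtract multiples of $x$ from the columns of $V$ to cancel its first row, and minimize over the second row. This gives
\begin{equation}\label{schur}
\mathcal E(V)\ge\ip{U,(S^-+\sigma W)U}-O(n^{-5}),\qquad S^-=S-hh^*/\gamma.
\end{equation}
If $U^*U=U'^*U'=Q$, then
\[2\norm{(U-U')Q^{1/2}}^2-\norm{UU^*-U'U'^*}^2=2\norm{Q-U^*U'}^2\ge0.\]
So the increments of $\ip{U,WU}$ are dominated by those of $-2\ip{\Gamma Q^{1/2},U}/\sqrt d$. By the Sudakov--Fernique inequality for processes with equal means~\cite{Cha}, the expected infimum of $\ip{U,(S^-+\sigma W)U}$ over any $\G$-measurable set of such $U$ is at least that of
\[\ip{U-U_Q^-,(R^-)^{-1}(U-U_Q^-)}+\omega_\star\Tr Q-\frac{\sigma^2}d\ip{\Gamma Q^{1/2},R^-\Gamma Q^{1/2}}.\]
Here $R^-=(S^--\omega_\star I)^{-1}$, and $U_Q^-$ is defined with $R^-$ in place of $R$. By Lemma~\ref{edge}(b), $R^--R$ is bounded and of rank one, so $\E\norm{U_Q^--U_Q}^2\lesssim1/d$. By Lemma~\ref{edge}(a), the last two terms have total mean $O(d^{-0.45})$.

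On the set $\{\varphi_Q\ge t\}$, the expected infimum is therefore at least $ct-Kd^{-0.45}$. On the whole set it is at least $-Kd^{-0.45}$. Each infimum is sub-Gaussian with parameter $\sigma\norm Q/\sqrt d$. Take a union bound over $Q$ and dyadic $t\in[1/d,K]$. The last claim follows from the case $\mathcal Q=\{1\}$ and~\eqref{schur}.
\end{proof}

We record three consequences. First, $T$ is bounded and almost positive semidefinite, so
\begin{equation}\label{AtoA}
\norm{(A-\tilde A)V}^2\lesssim d\norm{TV}^2\lesssim d(\mathcal E(V)+\varepsilon)\qquad\text{for }\norm V\lesssim1.
\end{equation}
Second,
\begin{equation}\label{rigid}
\mu_j(M)\asymp(j/d)^{2/3}\qquad\text{for }k_\star/2\le j\le\sqrt n.
\end{equation}
Indeed, by Lemma~\ref{edge}(c), at most $O(d\eta^{3/2})$ eigenvalues lie in $[-\eta,\eta]$, and none lies below $-o(\varepsilon)$. This gives the lower bound. Summing dyadically, the eigenvalues outside $[-K\eta,K\eta]$ contribute $O(d\sqrt{\eta/K}+d\eta/\beta^2)$ to the trace in (c). So for large $K$ and $\eta=o(1)$, at least $cd\eta^{3/2}$ eigenvalues lie inside. This gives the upper bound.

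Third, since $\op{\tilde A-A}\lesssim\sqrt d$, Lemma~\ref{gauss}(a) holds for $\tilde A$ with $d'=d$. If $\norm\Delta_\infty\le1$ and $\norm\Delta=\delta\sqrt n$, then $\op{\Delta A}^2\lesssim\delta n+d$, so Lemma~\ref{gauss}(b) gives
\begin{equation}\label{rip}
\Big|\sum_i\Delta_i(\tilde a_i^*Z\tilde a_i-\Tr Z)\Big|\lesssim(n\beta\sqrt\delta+d)\norm Z_*+K_\alpha n\norm Z.
\end{equation}
Such statements about $\tilde A$ are $\G$-measurable, so they may be used to check admissibility.

\begin{lemma}\label{flat}
Fix $k\in[k_\star,\sqrt n]$. Whp, for all $U$ with $U^*U=I_k/k$ and all $|I|\le d^{0.9}$,
\[\sum_i(\norm{a_i^*U}-\sqrt{p_i})^2\lesssim n\beta(\mathcal E(U)+\varepsilon),\qquad\norm{A_IU}^2\lesssim|I|+d(\mathcal E(U)+\varepsilon).\]
\end{lemma}

\begin{proof}
By~\eqref{AtoA}, we may replace $A$ by $\tilde A$. Let $Q=I_k/k$ and $w_i(U)=\norm{\tilde a_i^*U}-\sqrt{p_i}$. By Lemma~\ref{edge}(a), with probability at least $1/2$ over $\Gamma$,
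\[\norm{w(U_Q)}^2\lesssim n\beta\varepsilon,\qquad\op{U_Q}\lesssim k^{-1/2},\qquad\norm{U_Q}^2=1+O(d^{-0.45}),\]
and the numbers $\norm{\tilde a_i^*U_Q}$ are all $O(1)$, and are at least $1/2$ outside $o(d)$ exceptional rows. Work on this event.

Given $U$, put $t=\norm{U-U_Q}+\sqrt\varepsilon$ and $Z=UU^*-U_QU_Q^*$. Then $\norm Z_*\lesssim t$, while $\norm Z$ and $\Tr Z$ are $o(t)$. Let $\Delta_i$ be $(w_i(U)-w_i(U_Q))/t$ clipped to $[-1,1]$, and zero on exceptional rows. Then $\Delta_i\,\tilde a_i^*Z\tilde a_i\ge t\Delta_i^2/2$. With $\norm\Delta=\delta\sqrt n$, \eqref{rip} gives $\delta^2\lesssim\beta\sqrt\delta+\beta^2$, so $\delta^2\lesssim\beta^{4/3}$.

The clipped or exceptional rows form a set $I'$ of size $O(\beta^{4/3}n)$, and so $\op{\tilde A_{I'}}^2\lesssim\beta n$. Therefore
\[\norm{w(U)-w(U_Q)}^2\le t^2\delta^2n+\norm{\tilde A_{I'}(U-U_Q)}^2\lesssim n\beta t^2.\]
This shows that $c\norm{w(U)}^2/(n\beta)-\varepsilon$ is admissible. So is $\max_{|I|\le d^{0.9}}(c\norm{\tilde A_IU}^2-|I|)/d$, because $\norm{\tilde A_IU_Q}^2\lesssim|I|$ and $\op{\tilde A_I}^2\lesssim d$. Apply Lemma~\ref{compare} to each.
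\end{proof}

For the lower bound on the rank, we show that the first two rows of $V$ cannot cancel the fluctuations of $\norm{\tilde a_i^*U}^2$. Let $I_0$ be the set of $i$ for which $\tilde p_i\in[1/2,2]$ and the first two entries of $\tilde a_i$ have modulus at most a large constant $K_0$. Its complement has size $O(n/K_0^2)$. Define
\[\mathcal S=\big\{(\tilde a_i^*Z\tilde a_i-tp_i)_{i\in I_0}:\ Z=Z^*,\ \Pi Z\Pi^*=0,\ t\in\R\big\},\]
a space of dimension at most $4d$. Such $Z$ have rank at most $4$. The vector $u\in\mathcal S$ given by $(Z,t)$ satisfies
\begin{equation}\label{kashin}
\sqrt n\norm u\lesssim n(\norm Z+|t|)\lesssim\norm u_1.
\end{equation}
The first bound holds because each term of $\tilde a_i^*Z\tilde a_i$ contains one of the two bounded entries. The second is Lemma~\ref{gauss}(c). Indeed, passing from $(a_i,1)$ to $(\tilde a_i,p_i)$ has relative cost $O(\beta)$, and by Lemma~\ref{gauss}(a) removing $I_0^c$ has relative cost $O(1/K_0+\beta)$.

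Let $\dist(U)$ be the $\ell_1$ distance from $(\norm{\tilde a_i^*U}^2)_{i\in I_0}$ to $\mathcal S$.

\begin{lemma}\label{fluct}
The function equal to $c\min\{\norm Q^2/\beta^2,\norm Q/K_\alpha\}$ when $\dist(U)\le cn\norm Q$, and to zero otherwise, is admissible.
\end{lemma}

\begin{proof}
Assume $Q\ne0$. Let $U_Q'$ be an independent copy of $U_Q$. For $i\in I_0$, put $\xi_i=\norm{\tilde a_i^*U_Q}^2-\norm{\tilde a_i^*U'_Q}^2$ and $\Delta_i=\operatorname{sign}\xi_i$. Then $\E\Delta_i=0$ and $\E|\xi_i|\asymp(\E\xi_i^2)^{1/2}\asymp\norm Q$.

Rows $i$ and $j$ of $\tilde AU_Q$ have correlation $\varrho_{ij}=\sigma^2\tilde a_i^*\Pi^*R^2\Pi\tilde a_j/(d\sqrt{\tilde p_i\tilde p_j})$. For real $w$ supported on $I_0$ and $w_i'=w_i/\tilde p_i$,
\[\sum_{i,j}w_iw_j|\varrho_{ij}|^2\lesssim\frac{\norm{\tilde A^*\diag(w')\tilde A}^2}{d^2}\lesssim\norm w^2+\sum_{i,j}w_i'w_j'\frac{|a_i^*a_j|^2}{d^2}.\]
Hence $(|\varrho_{ij}|^2)\preceq KI+H$ for some $H$ with $\norm H\lesssim\log d$.

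The variable $\Delta_i$ is a fixed function of the two normalized $i$th rows, invariant under a common phase. Its complex Hermite expansion gives $\E\Delta_i\Delta_j=\sum_{l\ge1}c_l|\varrho_{ij}|^{2l}$, with $c_l\ge0$ and $\sum c_l=1$. This matrix is the entrywise product of $(|\varrho_{ij}|^2)$ with a correlation matrix. By the Schur product theorem it is at most $KI+H'$, with $\norm{H'}\lesssim\log d$. So the orthogonal projection of $\Delta$ onto $\mathcal S$ has mean square $O(d)$. The same argument for $|\xi_i|/\tilde p_i$ gives $\operatorname{Var}\norm\xi_1\lesssim\norm Q^2n\log d$.

With probability $0.9$, then, that projection has norm $O(\sqrt d)$ and $\norm\xi_1\gtrsim n\norm Q$. Let $u\in\mathcal S$. If $\norm u_1\ge2\norm\xi_1$, then $\norm{\xi-u}_1\ge\norm\xi_1$. Otherwise~\eqref{kashin} gives
\[\norm{\xi-u}_1\ge\ip{\Delta,\xi-u}\ge(1-O(\beta))\norm\xi_1.\]
Thus $\dist(U_Q)+\dist(U_Q')\gtrsim n\norm Q$ with probability $0.9$. By independence, $\dist(U_Q)\gtrsim n\norm Q$ with probability at least $2/3$.

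Suppose also that $\op\Gamma\lesssim\sqrt d$, which holds whp. Apply~\eqref{rip} to $Z=UU^*-U_QU_Q^*$ and all sign vectors, and use $p_i=1+O(\beta)$. This gives
\[|\dist(U)-\dist(U_Q)|\lesssim n\big(\beta+K_\alpha\norm Q^{1/2}\big)\norm{U-U_Q},\]
and the claim follows.
\end{proof}

\section{Proofs of Lemmas~\ref{spread} and~\ref{spectrum} and of Theorem~\ref{main}}\label{app:end}

Completing the square with $b_i=(1-\lambda_i)\rho_i$ gives, for $Z=VV^*$,
\begin{equation}\label{square}
L(Z)=L_0+n\beta\,\mathcal E(V)+\sum_i(1-\lambda_i)(r_i(Z)-\rho_i)^2,\qquad L_0=-\sum_i\frac{\lambda_ib_i^2}{1-\lambda_i}.
\end{equation}
Let $U_\circ$ consist of the bottom $\lceil k_\star\rceil$ eigenvectors of $M$, scaled equally so that $\norm{U_\circ}=1$. By~\eqref{rigid}, $\mathcal E(U_\circ)\lesssim\varepsilon$. For $Z=xx^*+qU_\circ U_\circ^*$ we have $|r_i(Z)-\rho_i|\le\sqrt q\,\big|\norm{a_i^*U_\circ}-\sqrt{p_i}\big|$. Lemma~\ref{flat} and~\eqref{scales} therefore give $f^\star\le L_0+O(n/k_\star)$.

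Now suppose $L(VV^*)\le f^\star+n\eta$ with $1/k_\star\le\eta\le1$. Then $\norm{AV}^2\lesssim n$, so $\norm V\lesssim1$. Since $T\succeq-o(\varepsilon)I$, \eqref{square} yields
\begin{equation}\label{near}
\mathcal E(V)\lesssim\eta/\beta,\qquad\sum_i(1-\lambda_i)(r_i-\rho_i)^2\lesssim n\eta.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{spread}]
Write $Z=VV^*$ with $\lfloor\sqrt n\rfloor$ columns, chosen so that $U=\Pi V$ has diagonal Gram matrix $Q$. The nonzero eigenvalues of $Q$ are those of the compression $\Pi Z\Pi^*$. Rounding the column norms of $U$ to multiples of $n^{-2}$ does not affect the estimates below. So we may take $Q$ in a fixed set $\mathcal Q$ with $\log|\mathcal Q|\lesssim\sqrt n\log n$.

We have $\norm{(A-\tilde A)x}\le n^{-4}$. Hence $\rho_i\lesssim1$ and $1-\lambda_i\gtrsim1$ on $I_0$. By~\eqref{near}, \eqref{AtoA} and Cauchy--Schwarz,
\[\sum_{i\in I_0}\big|\norm{\tilde a_i^*U}^2+\tilde a_i^*Z_1\tilde a_i-qp_i\big|\lesssim n\sqrt\eta,\qquad Z_1=Z-xx^*-UU^*.\]
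Since $\Pi Z_1\Pi^*=0$, this shows $\dist(U)\lesssim n\sqrt\eta$. With~\eqref{kashin} it also shows $q\lesssim\sqrt\eta+\norm U^2$, so $\Tr Q\gtrsim1$ for small $\eta$.

Suppose $\norm Q^2\ge K\eta$ for a large constant $K$. Then $\dist(U)\le cn\norm Q$. Also $\norm Q\gtrsim_\alpha d^{-1/5}$, so both error terms in Lemma~\ref{compare} are $o(\norm Q^2)$. Lemmas~\ref{compare} and~\ref{fluct} give
\[\min\{\norm Q^2/\beta^2,\ \norm Q/K_\alpha\}\lesssim\mathcal E(V)\lesssim\eta/\beta.\]
The first term violates this bound when $K$ is large. The second is at least $\sqrt\eta/K_\alpha$, and violates it when $\eta_\alpha$ is small. Hence $\norm Q^2<K\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{spectrum}]
\emph{The fitted magnitudes are bounded below.} Work under the original law. Let $Z_i$ minimize $L$ with its $i$th term removed. Choose it measurably from the other data and with rank at most $\sqrt n$, which is possible by the rank bound of~\cite{Bar,Pat} for $n-1$ complex constraints. Whp $\Tr Z_i\lesssim1$ for all $i$. By independence, whp $r_i(Z_i)^2\lesssim\log n$ for all $i$. So $L(Z_i)\le f^\star+n/k_\star$.

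By Lemma~\ref{spread} and interlacing, whp every $Z_i$ satisfies $\sum_j\min\{\mu_j(Z_i),d^{-1/6}\}\ge c$. This property does not involve $a_i$. Given it, Bernstein's inequality shows that $r_i(Z_i)^2\ge c/2$ with probability $1-o(1/n)$. Moreover $\hat r_i\ge\min\{b_i,r_i(Z_i)\}$. Otherwise a small step from $\hat Z$ toward $Z_i$ would decrease the $i$th term of $L$ and, by convexity, would not increase the sum of the others. Thus whp $\min_i\hat r_i\gtrsim1$.

\emph{Comparison of the certificates.} Let $\Delta=\hat\lambda-\lambda$, so that $\Delta_i=(1-\lambda_i)(\hat r_i-\rho_i)/\hat r_i$. By the previous step and~\eqref{near},
\[\norm\Delta_\infty\lesssim1,\qquad\norm\Delta^2\lesssim n/k_\star.\]
Let $I=\{i:|\Delta_i|>c_0\}$ for a small constant $c_0$, so that $|I|\lesssim n/k_\star$. Take $U$ as in Lemma~\ref{flat} and put $w_i=\norm{a_i^*U}-\sqrt{p_i}$. Splitting the sum into $I^c$ and $I$ gives
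\begin{align}
\Big|\sum_i\Delta_i(\norm{a_i^*U}^2-p_i)\Big|&\le2c_0\norm w^2+O\big(\norm\Delta^2/c_0+\norm{A_IU}^2+|I|\big)\notag\\
&\le\tfrac12n\beta\,\mathcal E(U)+O(n/k_\star).\label{cmp}
\end{align}
The last step uses Lemma~\ref{flat}, with $c_0$ small and $d=n\beta^2$ small compared with $n\beta$.

Since $\ip{U_\circ,A^*\hat\Lambda AU_\circ}\ge0$ and $\mathcal E(U_\circ)\lesssim\varepsilon$, \eqref{cmp} for $U_\circ$ gives $\sum\Delta_ip_i\ge-O(n/k_\star)$. Now let $k=\lceil K_1k_\star\rceil$. By~\eqref{rigid}, every $U$ with $U^*U=I_k/k$ has $\mathcal E(U)\gtrsim K_1^{2/3}\varepsilon$. Applying~\eqref{cmp} again,
\[\ip{U,A^*\hat\Lambda AU}\ge\tfrac12n\beta\,\mathcal E(U)-O(n/k_\star)\ge\big(cK_1^{2/3}-O(1)\big)\,n/k_\star.\]
For a large constant $K_1$, the $k$ smallest eigenvalues of $\Pi A^*\hat\Lambda A\Pi^*$ thus sum to at least $16n\ge4\op A^2$. By interlacing, $\Theta_{k+2}\ge4$. Finally, $\Theta_k$ is nondecreasing in $k$.
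\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemmas~\ref{spectrum} and~\ref{det} give (b) and the upper bound in (c). The range of a solution $X$ lies in $\ker\hat S$. By~\eqref{ostrowski}, this kernel has dimension less than $k$ whenever $\Theta_k>0$. This gives the upper bound in (a).

Let $\log d\le k\le c_1k_\star$ and suppose $g(Y)\le f^\star+c_1n/k$. Lemma~\ref{dual} provides $Z$ of rank at most $k$ with $L(Z)\le g(Y)$. Lemma~\ref{spread} with $\eta=c_1/k$ gives
\[1\lesssim(\Tr Q)^2\le k\norm Q^2\lesssim c_1,\]
which is false for small $c_1$. This proves the lower bound in (c). Taking $k=\lfloor c_1k_\star\rfloor$ gives the lower bound in (a).
\end{proof}

\end{document}
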